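# Matching Upper and Lower Bounds for Bayesian Off-Policy Learning in Large Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured priors let an off-policy learner share data among correlated actions. For the structured direct method (sDM) of Aouali et al. (2025), existing guarantees control the Bayesian suboptimality (BSO) by the posterior standard deviation of the optimal action, and they scale as $1/\sqrt n$. We give upper and lower bounds on the BSO that hold for every sample size, logging policy and context distribution. In the standard isotropic model, they match up to a factor that depends only on the ratio of the two prior scales. The BSO turns out to be governed by posterior *variances*, and by the action that best balances its gap against its variance, which need not be the optimal action. For uniform logging over $K$ actions with unit-norm contexts in $\mathbb R^d$, we deduce the worst-case order of the BSO for all $n$, $K$ and $d$. It passes through four regimes and ends at $dK\sqrt{\log K}/n$.

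## 1 INTRODUCTION

In an off-policy contextual bandit, a learner must choose a policy from $n$ logged interactions, with no further access to the environment. This task, off-policy learning (OPL), is hardest when the number of actions $K$ is large. Importance weights then become unstable, and a reward model fitted separately to each action sees too little data.

Aouali et al. (2025) address this with sDM. The method ties the $d$-dimensional action parameters together through a latent parameter, then acts greedily on the posterior mean. They measure performance by the BSO, the suboptimality averaged over the prior and the data. Their main theorem states that

$$\mathrm{BSO}(\hat\pi_{\rm G})\le 2\sqrt d\;\mathbb E\big[\|\phi(X)\|_{\hat\Sigma_{\pi_*(X)}}\big],\tag{1}$$

where $\hat\Sigma_{\pi_*(X)}$ is the posterior covariance of the optimal action. They deduce an $\mathcal O(1/\sqrt n)$ rate, which is also the rate reported in the later thesis of Aouali (2026). No lower bound accompanies (1), so it does not tell us what the BSO really depends on. In fact, (1) is loose for large $n$, and it fails as stated for large $K$ (Remark 1).

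**Contributions.** We replace (1) by a two-sided, finite-sample bound valid for every linear-Gaussian structured prior (Theorem 1). For a centered isotropic prior with action-level variance $\sigma_0^2$, it reduces to

$$\mathrm{BSO}(\hat\pi_{\rm G})\asymp\mathbb E\Big[\min_{a}\Big\{\Delta_a+\sqrt{\log K}\,\frac{\|X\|^2_{\hat\Sigma_a}}{\sigma_0\|X\|}\Big\}\Big],$$

where $\Delta_a$ is the reward gap of action $a$ in context $X$. The constants do not depend on $n$, $K$, the dimensions, the mixing matrices, the context distribution or the logging policy. We also show that sDM is within a multiplicative factor of an oracle that knows the latent parameter (Theorem 2). We then give an explicit bound for any logging policy, which is $\mathcal O(1/n)$ under coverage of the optimal action (Theorem 3). Finally, we find the worst-case order under uniform logging at every sample size, including $n\ll K$ (Theorem 4).

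**Related work.** Hong et al. (2023) and Petrik et al. (2024) bound posterior quantiles of the suboptimality for a fixed dataset, at rate $1/\sqrt n$. The latter also give a lower bound when the competing actions are independent and have identical posteriors. Bounds that compete with a well-covered policy other than the optimal one are standard for pessimistic methods (Xie et al., 2021). Theorem 1 has this form, but it is linear in the variances and it can be reversed.

The exponent in the rate $1/n$ is known in related problems. It arises under margin conditions (Hu et al., 2021) and in empirical Bayes selection (Coey and Hung, 2022). Komiyama et al. (2024) prove it asymptotically for the Bayesian simple regret with a fixed number of Bernoulli arms. What is new here is a characterization for correlated actions and arbitrary designs that is uniform in $n$, $K$ and $d$. In large action spaces, the $1/n$ regime is only the last of several.

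## 2 BACKGROUND

We write $[n]=\{1,\dots,n\}$, $\|x\|_M=\sqrt{x^\top Mx}$, $t_\pm=\max(\pm t,0)$ and $\log_+t=(\log t)_+$. The largest and smallest eigenvalues of a $d\times d$ matrix $M$ are $\lambda_1(M)$ and $\lambda_d(M)$.

The action set is $[K]$ with $K\ge2$. The sample set $S=(X_i,A_i,R_i)_{i\in[n]}$ is generated by drawing $X_i\sim\nu$, then $A_i\sim\pi_0(\cdot\mid X_i)$, then a reward with mean $r(X_i,A_i;\theta_*)$. The rounds are independent given $\theta_*$. We call $D=(X_i,A_i)_{i\in[n]}$ the *design*. As in Aouali et al. (2025), it is independent of all model parameters. A policy $\pi$ has value $V(\pi;\theta_*)=\mathbb E_{X\sim\nu,\,A\sim\pi(\cdot|X)}[r(X,A;\theta_*)]$, and $\pi_*(x)$ denotes the optimal action in context $x$.

## 3 STRUCTURED DM: LINEAR-GAUSSIAN CASE

### 3.1 Structured Priors

We use the model of Aouali et al. (2025) and, like them, assume that it is well specified:

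$$\psi\sim\mathcal N(\mu,\Sigma),\qquad\theta_{*,a}\mid\psi\sim\mathcal N(W_a\psi,\Sigma_a),\qquad R\mid\psi,\theta_*,X,A\sim\mathcal N(\phi(X)^\top\theta_{*,A},\sigma^2).\tag{2}$$

Here $\psi\in\mathbb R^{d'}$, $W_a\in\mathbb R^{d\times d'}$, $\Sigma\succeq0$, $\Sigma_a\succ0$, and $\phi$ is bounded. The $\theta_{*,a}$ are independent given $\psi$. Some results use the following slightly weaker form of their isotropy assumption.

**(A0)** $\Sigma_a=\sigma_0^2I_d$, $\Sigma=\tau^2I_{d'}$, $\phi(x)=x$, $\|x\|\le1$ and $\lambda_1(W_aW_a^\top)\le1$.

Under (A0) we set $\kappa=1+\tau^2/\sigma_0^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend **only on $\kappa$**.

### 3.2 Closed-Form Solutions for sDM

Let $G_a=\sigma^{-2}\sum_{i:A_i=a}\phi(X_i)\phi(X_i)^\top$. The covariances of $\theta_{*,a}\mid\psi,S$, of $\psi\mid S$ and of $\theta_{*,a}\mid S$ are, respectively (Aouali et al., 2025, Section 4.2),

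$$\tilde\Sigma_a=(\Sigma_a^{-1}+G_a)^{-1},\qquad\bar\Sigma=\Big(\Sigma^{-1}+\sum_aW_a^\top(\Sigma_a^{-1}-\Sigma_a^{-1}\tilde\Sigma_a\Sigma_a^{-1})W_a\Big)^{-1},$$

$$\hat\Sigma_a=\tilde\Sigma_a+\tilde\Sigma_a\Sigma_a^{-1}W_a\bar\Sigma W_a^\top\Sigma_a^{-1}\tilde\Sigma_a.\tag{3}$$

For singular $\Sigma$, these are understood by continuity. All three depend on $S$ only through $D$. The sDM policy is $\hat\pi_{\rm G}(x)=\arg\max_a\mathbb E[r(x,a;\theta_*)\mid S]$.

## 4 ANALYSIS

The proofs of all results in this section are in Appendix C.

### 4.1 Bayesian OPL Metrics

**Bayesian suboptimality.** For a learned policy $\hat\pi$, let $\mathrm{BSO}(\hat\pi)=\mathbb E[V(\pi_*;\theta_*)-V(\hat\pi;\theta_*)]$. The greedy policy maximizes the posterior value, so it minimizes the BSO. Our lower bounds therefore apply to every learner.

Fix a context $x$ with $\phi(x)\neq0$, since other contexts contribute nothing. Let $Y_a=r(x,a;\theta_*)$, $\hat Y_a=\mathbb E[Y_a\mid S]$ and $\tilde Y_a=\mathbb E[Y_a\mid\psi,S]$. Define

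$$\rho(x,D)=\mathbb E\big[\max_aY_a-\max_a\hat Y_a\mid D\big],\qquad\rho^\circ(x,D)=\mathbb E\big[\max_aY_a-\max_a\tilde Y_a\mid D\big].$$

Then $\mathrm{BSO}(\hat\pi_{\rm G})=\mathbb E[\rho(X,D)]$ for an independent $X\sim\nu$. The quantity $\rho^\circ$ is the analogue for an oracle that knows $\psi$. Jensen's inequality gives $\rho^\circ\le\rho$.

**Prior and posterior quantities.** We suppress the dependence on $x$. The design enters our bounds through the posterior variances

$$\hat v_a=\|\phi(x)\|^2_{\hat\Sigma_a},\qquad\tilde v_a=\|\phi(x)\|^2_{\tilde\Sigma_a}.$$

The prior enters through $s_a=\|\phi(x)\|_{\Sigma_a}$, $\ell_a^2=\max_b\operatorname{Var}(Y_a-Y_b)$, $p_a=\mathbb P(\pi_*(x)=a)$, and

$$T_a=\max_{b\ne a}Y_b-Y_a,\qquad\Delta_a=(T_a)_+,\qquad\Gamma_a=\mathbb E[(T_a)_+],\qquad\Lambda_a=\mathbb E[(T_a)_-].$$

Thus $\Delta_a$ is the gap of action $a$, $\Gamma_a$ is the prior cost of always playing $a$, and $\Lambda_a$ is the prior cost of deleting $a$. For $u\in\mathbb R_+^K$, define

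$$\Psi_x(u)=\mathbb E\Big[\min_a\Big\{\Delta_a+u_a\Gamma_a+\sum_{b\ne a}u_b\Lambda_b\Big\}\Big],$$

where the expectation is over the prior. The function $\Psi_x$ is nondecreasing and concave, and $\Psi_x(cu)\le c\Psi_x(u)$ for $c\ge1$.

### 4.2 Theoretical Results

Our main result needs no assumption beyond the model (2). Ratios of vectors are taken coordinatewise.

**Theorem 1 (Two-Sided Covariance-Dependent Bound).** *For every context $x$ and every design $D$,*

$$\tfrac14\,\Psi_x(\tilde v/\ell^2)\;\le\;\rho^\circ(x,D)\;\le\;\rho(x,D)\;\le\;2\,\Psi_x(\hat v/s^2).\tag{4}$$

*Under (A0), the rightmost term is at most $32\kappa^2$ times the leftmost. Moreover, for every prior (2),*

$$\mathrm{BSO}(\hat\pi_{\rm G})\le2\,\mathbb E\Bigg[\sqrt{2\log\frac1{p_{\pi_*(X)}}}\;\frac{\|\phi(X)\|^2_{\hat\Sigma_{\pi_*(X)}}}{\|\phi(X)\|_{\Sigma_{\pi_*(X)}}}\Bigg].\tag{5}$$

Averaging (4) over $X$ and $D$ gives the same two-sided bound for the BSO. Inequality (5) is the direct counterpart of (1). The posterior norm is now squared. The factor $\sqrt d$ is replaced by the square root of a surprisal, and this surprisal has mean at most $\log K$.

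For centered priors, the characterization is simpler.

**Corollary 1 (Centered Priors).** *Under (A0) with $\mu=0$, for every $x$ and $D$,*

$$\rho(x,D)\asymp\mathbb E\Big[\min_a\Big\{\Delta_a+\sqrt{\log K}\,\frac{\|x\|^2_{\hat\Sigma_a}}{\sigma_0\|x\|}\Big\}\;\Big|\;D\Big].$$

*The same holds with $\tilde\Sigma_a$ in place of $\hat\Sigma_a$.*

So a small BSO does not require coverage of the optimal action. It is necessary and sufficient that, on average, some nearly optimal action has a small posterior variance.

**Remark 1.** Some dependence on $K$ is unavoidable, so (1) cannot hold as stated in the conference paper. Take $d=d'=n=1$, $\phi\equiv1$, $W_a=1$, $\mu=0$ and $\sigma=\sigma_0=\tau=1$. The right side of (1) is at most $2\sqrt2$. Each $\hat Y_a$ equals $R_1/3$ or $2R_1/3$, so $\mathbb E\max_a\hat Y_a\le2$, whereas $\mathbb E\max_aY_a\to\infty$ as $K\to\infty$. The proof of (1) treats the estimation error at $\pi_*(X)$ as a centered Gaussian given $S$. It is not, because $\pi_*$ depends on $\theta_*$. This is a selection bias of the kind studied by Russo and Zou (2016).

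The next result measures how much sDM loses by having to learn $\psi$. Let

$$\eta=\max_a\lambda_1\big(\Sigma_a^{-1/2}W_a\bar\Sigma W_a^\top\Sigma_a^{-1/2}\big).$$

This is the remaining latent uncertainty, and it is computable from the design. Under (A0), $1+\eta\le\kappa$.

**Theorem 2 (Cost of the Latent Parameter).** *For every prior (2), every $x$ and every $D$,*

$$\rho(x,D)\le(1+2\sqrt\eta)^2\,\rho^\circ(x,D).$$

The factor tends to one as $\psi$ is learned, even if most actions have never been logged. Theorem 2 also sharpens Theorem 1 for diffuse latent priors. Suppose the $\Sigma_a$ are all equal, and apply (4) to the prior conditioned on $\psi$. Then $\ell_a^2=2s_a^2$ and $\hat v=\tilde v$, so (4) determines $\rho^\circ$ within a factor $16$. Hence it determines $\rho$ within a factor $16(1+2\sqrt\eta)^2$, whatever the size of $\Sigma$.

We now make the dependence on $n$ explicit. Let $M_a=\mathbb E[\pi_0(a\mid X)XX^\top]$ and $n'=n\sigma_0^2/(\sigma^2+\sigma_0^2)$.

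**Theorem 3 (Scaling with $n$).** *Assume (A0), and let $\bar u_a(x)=x^\top(I_d+n'M_a)^{-1}x/\|x\|^2$. For every $n$, $\nu$ and $\pi_0$, we have $\mathrm{BSO}(\hat\pi_{\rm G})\le2\kappa\,\mathbb E[\Psi_X(\bar u(X))]$ and*

$$\mathrm{BSO}(\hat\pi_{\rm G})\le2\kappa\sigma_0\sqrt{2\log K\;\mathbb E\Big[\big(1+n'\lambda_d(M_{\pi_*(X)})\big)^{-2}\Big]}.$$

Theorem 2 of Aouali et al. (2025) additionally assumes that $n$ is large, that a fourth-moment condition holds, and that logged actions are independent of contexts. Under that last assumption, $M_a=\mathbb P(A_1=a)\,\mathbb E[XX^\top]$. Our bound is then of order $1/(n\pi_0)$ in the propensity of the optimal action, where theirs is of order $1/\sqrt{n\pi_0}$.

When $K$ is large, averaging over the design as in Theorem 3 can be wasteful. Some actions are by chance much better covered than the typical one, and sDM exploits them. Our last result captures this effect.

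**Theorem 4 (Sharp Scaling with $n$, $K$ and $d$).** *Assume (A0), $\sigma\ge\sigma_0$, unit-norm contexts and uniform logging. For $n\ge1$, let*

$$\mathcal R=\min\Bigg\{\sigma_0\sqrt{\log K},\quad\sigma\sqrt{d+\log_+\frac{\sigma K\sqrt{\log K}}{\sigma_0\,n}},\quad\frac{\sigma^2\,dK\sqrt{\log K}}{\sigma_0\,n}\Bigg\}.$$

*(i) For all $\nu$, $\mu$ and $(W_a)$, $\mathrm{BSO}(\hat\pi_{\rm G})\lesssim\mathcal R$.*

*(ii) If $\mu=0$ and $\nu$ is uniform on the unit sphere, then for all $(W_a)$, every learner has $\mathrm{BSO}\gtrsim\mathcal R$.*

To read the result, take $\sigma=\sigma_0=1$ and $1\ll d\ll\log K$. As $n$ grows, the BSO has four regimes:

1. It starts at order $\sqrt{\log K}$.
2. It decreases as $\sqrt{\log(K\sqrt{\log K}/n)}$.
3. It stays at order $\sqrt d$ from $n\approx e^{-d}K\sqrt{\log K}$ until $n\approx K\sqrt{d\log K}$.
4. It then decays as $dK\sqrt{\log K}/n$.

The variance of the optimal action does not reveal this behavior. For $d=1$, its expectation is of constant order both at $n=1$ and at $n=K$. Yet the BSO is of order $\sqrt{\log K}$ in the first case and $\sqrt{\log\log K}$ in the second.

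**Technical Challenges.** The BSO is a small difference between two large expected maxima, so the maxima cannot be estimated separately. We instead analyze auxiliary actions that maximize perturbed versions of the true rewards. Gaussian integration by parts, as in Chatterjee (2005), expresses their selection bias through one weight for each pair of actions. The difficulty is that these weights depend on the design. We compare them with the prior quantities $\Gamma_a$ and $\Lambda_a$ in both directions. The upper comparison uses a thresholding inequality in the style of Lai and Robbins (1976), and the lower one uses a Gaussian covariance identity.

Theorem 4 also needs a lower bound on the probability that an action is unusually well covered, valid for every $\nu$. We obtain it from exchangeability and Maurey's sampling argument (Pisier, 1981).

## 5 CONCLUSION

We characterized the BSO of sDM, and hence the best achievable BSO, at every sample size and for every logging policy. For uniform logging we found its worst-case order in $n$, $K$ and $d$. The results are theoretical, and they assume a well-specified Gaussian model and non-adaptive logging. The ratio between our bounds can be large when the latent posterior is still diffuse or when the $\Sigma_a$ have very different scales. Closing that gap and treating misspecified priors remain open.

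## References

- I. Aouali. *On-Policy and Off-Policy Learning for Large Action Spaces.* PhD thesis, arXiv:2607.28408, 2026.
- I. Aouali, V.-E. Brunel, D. Rohde, A. Korba. Bayesian off-policy evaluation and learning for large action spaces. *AISTATS*, 2025. arXiv:2402.14664.
- S. Bobkov, F. Götze, C. Houdré. On Gaussian and Bernoulli covariance representations. *Bernoulli*, 2001.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
- S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.
- D. Coey, K. Hung. Empirical Bayes selection for value maximization. arXiv:2210.03905, 2022.
- J. Hong, B. Kveton, M. Zaheer, S. Katariya, M. Ghavamzadeh. Multi-task off-policy learning from bandit feedback. *ICML*, 2023.
- Y. Hu, N. Kallus, M. Uehara. Fast rates for the regret of offline reinforcement learning. *COLT*, 2021.
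- J. Komiyama, K. Ariu, M. Kato, C. Qin. Rate-optimal Bayesian simple regret in best arm identification. *Mathematics of Operations Research*, 2024.
- T. L. Lai, H. Robbins. Maximally dependent random variables. *PNAS*, 1976.
- J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
- M. Petrik, G. Tennenholtz, M. Ghavamzadeh. Bayesian regret minimization in offline bandits. *ICML*, 2024.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- R. Vitale. Some comparisons for Gaussian processes. *Proceedings of the AMS*, 2000.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

## ORGANIZATION OF THE SUPPLEMENTARY MATERIAL

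- **Appendix A** fixes notation and states the classical results we use.
- **Appendix B** collects facts about the posterior.
- **Appendix C** proves the results of Section 4.

## A DETAILED NOTATION AND STANDARD FACTS

Let $L=\log K$. For a fixed context, write

$$Y_a=U_a+s_a\xi_a,\qquad U_a=\phi(x)^\top W_a\psi,$$

where the $\xi_a$ are i.i.d. standard normal and independent of $\psi$. Let $C=\operatorname{Cov}(Y)$, so that $C\succeq\operatorname{diag}(s_a^2)\succ0$. Let $\tilde u_a=\tilde v_a/s_a^2\in(0,1]$. Under (A0), let $\beta=\sigma^2/\sigma_0^2$.

Below, $g$ and $g'$ are independent standard Gaussian vectors and $\Phi$ is the standard normal distribution function.

**(F1) Sudakov–Fernique inequality** (Vitale, 2000; Chatterjee, 2005, Theorem 1.2). If Gaussian vectors $Z,Z'$ have the same mean and $\operatorname{Var}(Z_a-Z_b)\le\operatorname{Var}(Z'_a-Z'_b)$ for all $a,b$, then $\mathbb E\max_aZ_a\le\mathbb E\max_aZ'_a$.

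**(F2) Covariance identity** (Bobkov et al., 2001). For Lipschitz $f$ and $h$,

$$\operatorname{Cov}(f(g),h(g))=\int_0^1\mathbb E\big\langle\nabla f(g),\nabla h(tg+\sqrt{1-t^2}\,g')\big\rangle\,dt.$$

In particular, $\mathbb E[g\,h(g)]=\mathbb E\nabla h(g)$ and $|\operatorname{Cov}(f(g),h(g))|\le\operatorname{Lip}(f)\,\mathbb E\|\nabla h(g)\|$.

**(F3) Concentration and isoperimetry** (Boucheron et al., 2013, Chapters 5 and 10). If $f$ is $\ell$-Lipschitz, then for all real $t$,

$$\mathbb Ee^{t(f(g)-\mathbb Ef(g))}\le e^{t^2\ell^2/2},\qquad\Phi^{-1}\big(\mathbb P(f(g)\le t+\ell)\big)\ge\Phi^{-1}\big(\mathbb P(f(g)\le t)\big)+1.$$

**(F4) Gaussian maxima.** Any $N$ centered Gaussian variables with variances at most $v$ have expected maximum at most $\sqrt{2v\log N}$. There are universal constants $c,c_0>0$ such that $\mathbb E\max_{j\le N}\xi_j\ge\max\{c\sqrt{\log N},\ \sqrt{2\log N}-c_0\}$ for all $N\ge1$.

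## B POSTERIOR DERIVATIONS

**Lemma 1.** *Condition on $D$, and let $\Omega=\operatorname{Cov}(Y-\hat Y)$.*

1. *$\hat Y\sim\mathcal N(\mathbb EY,C-\Omega)$ and $\tilde Y\sim\mathcal N(\mathbb EY,C-\operatorname{diag}\tilde v)$. Also $\Omega\succeq\operatorname{diag}\tilde v$ and $\Omega_{aa}=\hat v_a$.*
2. *Given $\psi$, the vector $\tilde Y$ has the law of $(U_a+s_a\sqrt{1-\tilde u_a}\,\xi_a)_a$.*
3. *$\tilde v_a\le\hat v_a\le(1+\eta)\tilde v_a$. Under (A0), $1+\eta\le\kappa$.*

*Proof.* Given $D$, all variables are jointly Gaussian, so $Y-\hat Y$ is independent of $\hat Y$. Likewise, $Y-\tilde Y$ is independent of $(\psi,S)$. Its covariance is $\operatorname{diag}\tilde v$, because the actions decouple given $\psi$. This gives item 2 and the laws in item 1, as well as $\Omega=\operatorname{diag}\tilde v+\operatorname{Cov}(\tilde Y-\hat Y)$.

For item 3, insert $W_a\bar\Sigma W_a^\top\preceq\eta\Sigma_a$ into (3) and use $\Sigma_a^{-1}\preceq\tilde\Sigma_a^{-1}$. Under (A0), $\bar\Sigma\preceq\tau^2I$ gives $\eta\le\tau^2/\sigma_0^2$. ∎

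Under (A0), fix $a$ and let $z_i=\mathbb 1\{A_i=a\}X_i$. The variational formula for ridge regression gives

$$\frac{\tilde v_a}{\sigma_0^2}=x^\top\Big(I+\beta^{-1}\sum_iz_iz_i^\top\Big)^{-1}x=\min_{w\in\mathbb R^n}\Big\{\Big\|x-\sum_iw_iz_i\Big\|^2+\beta\|w\|^2\Big\}.\tag{6}$$

The next lemma is a directional version of a trace bound of Mourtada and Rosasco (2022).

**Lemma 2.** *Under (A0), for fixed $x$, $\mathbb E[\tilde v_a]\le\sigma_0^2\,x^\top(I+n'M_a)^{-1}x$.*

*Proof.* In (6), take $w_i=z_i^\top y$ with $y=((1+\beta)I+nM_a)^{-1}x$. The $z_i$ are i.i.d. with $\|z_i\|\le1$ and $\mathbb E[z_iz_i^\top]=M_a$. By the bias-variance decomposition, the expected objective is at most

$$\|x-nM_ay\|^2+n(1+\beta)\,y^\top M_ay=(1+\beta)\,x^\top y.$$

The equality uses $x-nM_ay=(1+\beta)y$. Since $n'=n/(1+\beta)$, the claim follows. ∎

## C MISSING PROOFS

### C.1 A Selection Lemma

**Lemma 3.** *Let $Z_a=c_a+z_a^\top g$ with $z_1,\dots,z_K$ linearly independent, and let $\alpha=\arg\max_aZ_a$. There are weights $w_{ab}=w_{ba}\ge0$, with sums $w_a=\sum_{b\ne a}w_{ab}$, such that for all $a$:*

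1. *$\operatorname{Cov}(f(g),\mathbb 1\{\alpha=a\})=\sum_{b\ne a}w_{ab}\operatorname{Cov}(f(g),Z_a-Z_b)$ for every affine $f$;*
2. *$|\operatorname{Cov}(f(g),\mathbb 1\{\alpha=a\})|\le\operatorname{Lip}(f)\,w_a\max_b\|z_a-z_b\|$ for every Lipschitz $f$.*

*Proof.* For $t>0$, let $P_a^t=e^{tZ_a}/\sum_be^{tZ_b}$ and $w^t_{ab}=t\,\mathbb E[P^t_aP^t_b]$. Then $\nabla P_a^t=t\sum_{b\ne a}P_a^tP_b^t(z_a-z_b)$. By (F2),

$$\mathbb E[gP_a^t]=\sum_{b\ne a}w^t_{ab}(z_a-z_b),\qquad|\operatorname{Cov}(f(g),P^t_a)|\le\operatorname{Lip}(f)\sum_{b\ne a}w^t_{ab}\|z_a-z_b\|.$$

Ties have probability zero, so $P_a^t\to\mathbb 1\{\alpha=a\}$ almost surely as $t\to\infty$. Both left sides converge by dominated convergence. The vectors $(z_a-z_b)_{b\ne a}$ are linearly independent, so the first identity forces each $w^t_{ab}$ to converge to some $w_{ab}$. Passing to the limit proves both claims. ∎

### C.2 Main Result: Proof of Theorem 1

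Fix $x$ and $D$, and write $\psi$, $\theta_*$ and the rewards as affine functions of a standard Gaussian vector $g$. For a random action $\alpha$, set

$$q_a=\mathbb P(\alpha=a),\qquad B_a=q_a\Gamma_a+(1-q_a)\Lambda_a.$$

Evaluating the minimum in the definition of $\Psi_x$ at $\alpha$ gives

$$\Psi_x(u)\le\mathbb E\Delta_\alpha+\sum_au_aB_a.\tag{7}$$

Let $t_a=\mathbb ET_a=\Gamma_a-\Lambda_a$. The expression minimized in $\Psi_x$ equals $\max_bY_b-(Y_a-u_at_a)+\sum_bu_b\Lambda_b$. Hence (7) is an equality for $\alpha=\arg\max_a(Y_a-u_at_a)$.

**Upper bound.** Let $\alpha=\arg\max_a(Y_a-c_a)$ for deterministic offsets $c_a$, and take the weights from Lemma 3. Let $e=Y-\hat Y$. Since $\max_a\hat Y_a\ge\hat Y_\alpha$, we have $\rho\le\mathbb E\Delta_\alpha+\mathbb Ee_\alpha$.

The error $e$ is centered and uncorrelated with $\hat Y$. By item 1 of Lemma 3 and the symmetry of the weights,

$$\mathbb Ee_\alpha=\sum_{a<b}w_{ab}\operatorname{Cov}(e_a-e_b,Y_a-Y_b)=\sum_{a<b}w_{ab}\operatorname{Var}(e_a-e_b)\le2\sum_aw_a\hat v_a.$$

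The same item applied to $s_a\xi_a$ gives $\mathbb E[s_a\xi_a\mathbb 1\{\alpha=a\}]=s_a^2w_a$. Therefore

$$\rho\le\mathbb E\Delta_\alpha+\sum_a\frac{2\hat v_a}{s_a^2}\,\mathbb E[s_a\xi_a\mathbb 1\{\alpha=a\}].\tag{8}$$

Pointwise, $s_a\xi_a\mathbb 1\{\alpha=a\}\le t_a\mathbb 1\{\alpha=a\}+(s_a\xi_a-t_a)_+$. Since $\mathbb E[T_a\mid\xi_a]=t_a-s_a\xi_a$, Jensen's inequality gives $\mathbb E(s_a\xi_a-t_a)_+\le\Lambda_a$. Thus

$$\mathbb E[s_a\xi_a\mathbb 1\{\alpha=a\}]\le q_at_a+\Lambda_a=B_a.$$

Now take $u=2\hat v/s^2$ and $c_a=u_at_a$. By (8) and the equality case of (7), $\rho\le\Psi_x(2\hat v/s^2)\le2\Psi_x(\hat v/s^2)$.

**Proof of (5).** Take $c_a=0$ in (8), so that $\alpha=\pi_*(x)$ and $\Delta_\alpha=0$. For $t>0$, Jensen's inequality gives

$$\exp\big(t\,\mathbb E[\xi_a\mid\alpha=a]\big)\le e^{t^2/2}/p_a.$$

Optimizing over $t$ yields $\mathbb E[\xi_a\mid\alpha=a]\le\sqrt{2\log(1/p_a)}$. Hence $\rho\le2\sum_ap_a\sqrt{2\log(1/p_a)}\,\hat v_a/s_a$. Averaging over $X$ and $D$ gives (5).

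**Lower bound.** We now use a different auxiliary action. Let

$$Z_a=U_a+(1-\tilde u_a/2)\,s_a\xi_a,\qquad\alpha=\arg\max_aZ_a,$$

and take the corresponding weights from Lemma 3. Since $1-u/2\ge\sqrt{1-u}$, item 2 of Lemma 1 and (F1) give $\mathbb E\max_a\tilde Y_a\le\mathbb EZ_\alpha$. By item 1 of Lemma 3,

$$\mathbb E[s_a\xi_a\mathbb 1\{\alpha=a\}]=(1-\tilde u_a/2)s_a^2w_a\ge s_a^2w_a/2.$$

Consequently,

$$\rho^\circ\ge\mathbb E\Delta_\alpha+\mathbb E[Y_\alpha-Z_\alpha]\ge\mathbb E\Delta_\alpha+\frac14\sum_a\tilde v_aw_a.\tag{9}$$

It remains to compare $w_a$ with $B_a$. Expanding the covariance with $T_a=(T_a)_+-(T_a)_-$ gives the identity

$$B_a=\mathbb E[(T_a)_+\mathbb 1\{\alpha=a\}]+\mathbb E[(T_a)_-\mathbb 1\{\alpha\ne a\}]-\operatorname{Cov}(T_a,\mathbb 1\{\alpha=a\}).$$

We bound the three terms in turn.

- The first terms sum over $a$ to $\mathbb E\Delta_\alpha$.
- The second terms sum to at most $\mathbb E\Delta_\alpha$. Indeed, $(T_a)_-$ vanishes unless $a$ is optimal. In that case it is the gap of the second-best action, which is at most $\Delta_\alpha$ when $\alpha\ne a$.
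- The third term is at most $\ell_a^2w_a$ in absolute value, by item 2 of Lemma 3. Here we use that $T_a$ is $\ell_a$-Lipschitz in $g$ and that $\operatorname{Var}(Z_a-Z_b)\le\operatorname{Var}(Y_a-Y_b)\le\ell_a^2$.

The first two terms are nonnegative and $\tilde v_a/\ell_a^2\le1$. So (7) and (9) give

$$\Psi_x(\tilde v/\ell^2)\le3\,\mathbb E\Delta_\alpha+\sum_a\tilde v_aw_a\le4\rho^\circ.$$

**Ratio under (A0).** We have $\ell_a^2\le(2\sigma_0^2+4\tau^2)\|x\|^2\le4\kappa s_a^2$ and $\hat v_a\le\kappa\tilde v_a$. Thus $\hat v/s^2\le4\kappa^2\,\tilde v/\ell^2$, and the ratio of the two bounds is at most $32\kappa^2$. ∎

### C.3 Proof of Corollary 1

Let $s=\sigma_0\|x\|$ and $\ell=2\sqrt\kappa\,s$, so that $\ell\ge\ell_a$ for all $a$. For $y\in\mathbb R_+^K$, let $Q(y)=\mathbb E\min_a\{\Delta_a+y_a\}$. This function is nondecreasing and satisfies $Q(cy)\le cQ(y)$ for $c\ge1$.

Theorem 1 and Lemma 1 give $\rho\asymp\Psi_x(\tilde u)$. Since $\mu=0$, every $\Gamma_a$ equals $\Gamma=\mathbb E\max_bY_b$. By (F1) and (F4), $\Gamma\asymp s\sqrt L$. From the definition of $\Psi_x$,

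$$Q(\Gamma\tilde u)\le\Psi_x(\tilde u)\le Q(\Gamma\tilde u)+\sum_a\tilde u_a\Lambda_a.$$

We show that the last sum can be absorbed. For any $b\ne a$, $\mathbb P(T_a\le0)\le\mathbb P(Y_b\le Y_a)=1/2$. Comparing densities shows that $\Phi(z-1)\le e^{-1/2}\Phi(z)$ for $z\le0$. By (F3), for all $t\ge0$,

$$\mathbb P(T_a\le-t-\ell)\le e^{-1/2}\,\mathbb P(T_a\le-t).$$

Integrating over $t$ gives $\mathbb E((T_a)_--\ell)_+\le e^{-1/2}\Lambda_a$. Hence $\Lambda_a\le3\,\mathbb E\min\{(T_a)_-,\ell\}$.

When $a$ is optimal,

$$\min_b\{\Delta_b+\ell\tilde u_b\}\ge\min\{\ell\tilde u_a,(T_a)_-\}\ge\tilde u_a\min\{(T_a)_-,\ell\}.$$

When $a$ is not optimal, $(T_a)_-=0$. Therefore $\sum_a\tilde u_a\Lambda_a\le3Q(\ell\tilde u)$.

Since $\ell\lesssim s\sqrt L$, we obtain $\rho\asymp Q(\sqrt L\,\tilde v/s)$. Finally, $\tilde v\le\hat v\le\kappa\tilde v$ lets us replace $\tilde v$ by $\hat v$. ∎

### C.4 Proof of Theorem 2

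For $M\succeq0$, let $F(M)$ be the expected maximum coordinate of $\mathcal N(\mathbb EY,M)$. By (F1), $F$ is nondecreasing in the positive semidefinite order. By Lemma 1,

$$\rho=F(C)-F(C-\Omega),\qquad\rho^\circ=F(C)-F(C-\operatorname{diag}\tilde v).$$

The matrix $\Omega-\operatorname{diag}\tilde v$ is positive semidefinite, with diagonal entries at most $\eta\tilde v_a$. So for $a\ne b$,

$$\Omega_{aa}+\Omega_{bb}-2\Omega_{ab}\le(1+2\eta)(\tilde v_a+\tilde v_b).$$

With $\lambda=1/(1+2\eta)$, (F1) then gives

$$F(C)-F(C-\lambda\Omega)\le\rho^\circ.\tag{10}$$

Let $\gamma=1-\sqrt{1-\lambda}$. The function $y\mapsto\sqrt{1-\lambda+\lambda y^2}$ is convex, so on $[0,1]$ it lies below its chord $1-\gamma+\gamma y$. Taking $y=\sqrt{1-u}$ gives

$$1-\lambda u\le\big(1-\gamma+\gamma\sqrt{1-u}\big)^2\qquad\text{for }u\in[0,1].$$

Apply this to the eigenvalues of $P=C^{-1/2}\Omega C^{-1/2}$, which lie in $[0,1]$. We get $I-\lambda P\preceq E^2$, where $E=(1-\gamma)I+\gamma(I-P)^{1/2}$. By monotonicity of $F$ and convexity of the maximum,

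$$F(C-\lambda\Omega)\le\mathbb E\max_a\big(\mathbb EY+C^{1/2}Eg\big)_a\le(1-\gamma)F(C)+\gamma F(C-\Omega).$$

Together with (10), this gives $\gamma\rho\le\rho^\circ$. Finally,

$$1/\gamma=1+2\eta+\sqrt{2\eta(1+2\eta)}\le(1+2\sqrt\eta)^2.\qquad∎$$

### C.5 Explicit Bound: Proof of Theorem 3

By Lemmas 1 and 2, $\mathbb E[\hat v_a]/s_a^2\le\kappa\bar u_a(x)$ for fixed $x$. The function $\Psi_x$ is concave and nondecreasing, and it does not depend on $D$. So (4) and Jensen's inequality give the first claim.

Since $D$ is independent of $(X,\theta_*)$, (5) gives

$$\mathrm{BSO}(\hat\pi_{\rm G})\le2\kappa\sigma_0\,\mathbb E\Big[\sqrt{2\log(1/p_{\pi_*(X)})}\;\bar u_{\pi_*(X)}(X)\Big].\tag{11}$$

The second claim follows from the Cauchy–Schwarz inequality, using $\sum_ap_a\log(1/p_a)\le L$ and $\bar u_a\le(1+n'\lambda_d(M_a))^{-1}$. ∎

### C.6 Proof of Theorem 4

After rescaling the rewards, we may assume $\sigma_0=1$. Then $s_a=1$ and $\tilde u_a=\tilde v_a$. Let

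$$m=n/K,\qquad h=d+\log_+\big(\sqrt{\beta L}/m\big).$$

We have $\beta\ge1$ and $\mathcal R=\min\{\sqrt L,\ \sqrt{\beta h},\ \beta d\sqrt L/m\}$.

**Proof idea.** The middle term is the delicate one. An action has variance about $\beta/k$ with probability about $e^{-kh}$. Restricting attention to such actions costs about $kh/\sqrt L$ in gap and $\beta\sqrt L/k$ in variance. The best choice of $k$ gives $\sqrt{\beta h}$.

We first show that a few samples can cover a context well, whatever the distribution $\nu$.

**Lemma 4.** *For any distribution $\nu$ on the unit sphere, there is a function $N(x)\ge1$ with $\mathbb E\log N(X)\le4d$ and the following property. For every $k\ge1$, if an action is logged at $k$ i.i.d. contexts from $\nu$, then its variance at $x$ satisfies $\tilde v\le8\beta/k$ with probability at least $(2N(x))^{-k}$.*

*Proof.* Take any points $x_1,\dots,x_{N+1}$. The set $\mathcal P=\operatorname{conv}\{\pm x_j\}$ is the unit ball of a norm on their span. Choose a maximal subfamily whose pairwise distances in this norm exceed $1/2$. By volume comparison, it has at most $5^d$ members.

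Let $\mathcal P'$ be the symmetric convex hull of this subfamily. Maximality gives $\mathcal P\subseteq\mathcal P'+\frac12\mathcal P$, and comparing support functions gives $\mathcal P\subseteq2\mathcal P'$. So all but at most $5^d$ of the points lie in twice the symmetric convex hull of the others. By exchangeability, for i.i.d. $X,X_1,\dots,X_N\sim\nu$,

$$\mathbb P\big(X\notin2\operatorname{conv}\{\pm X_1,\dots,\pm X_N\}\big)\le\frac{5^d}{N+1}.$$

Let $N(x)$ be the least $N\ge1$ such that $\mathbb P(x\in2\operatorname{conv}\{\pm X_1,\dots,\pm X_N\})\ge1/2$. Markov's inequality gives $\mathbb P(N(X)>N)\le2\cdot5^d/(N+1)$. Hence $\mathbb E\log N(X)\le1+\log(2\cdot5^d)\le4d$.

Now fix $x$ with $N(x)<\infty$ and draw $k$ independent blocks of $N(x)$ contexts. With probability at least $2^{-k}$, $x$ lies in twice the symmetric convex hull of every block.

On this event, each block carries a distribution on its points $\pm2X_j$ with mean $x$. Draw once from each of these distributions, independently. The average of the draws has mean squared distance at most $4/k$ from $x$. So some choice of one context per block, with weights $w_i=\pm2/k$, makes the objective in (6) at most $4/k+4\beta/k\le8\beta/k$.

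There are $N(x)^k$ ways to choose one context per block, and each fixed choice is an i.i.d. sample of size $k$. A union bound over these choices proves the claim. ∎

**Upper bound, first and third terms.** By (F4),

$$\rho\le\mathbb E\max_aY_a-\max_a\mathbb EY_a\le\sqrt{2\kappa L}.$$

Next, let $G=\mathbb E[XX^\top]$. Under uniform logging, $M_a=G/K$, so $\bar u_a$ does not depend on $a$. Also $\sum_ap_a\sqrt{2\log(1/p_a)}\le\sqrt{2L}$. Hence (11) gives

$$\mathrm{BSO}(\hat\pi_{\rm G})\le2\kappa\sqrt{2L}\,\operatorname{tr}\big(G(I+n'G/K)^{-1}\big)\le2\kappa\sqrt{2L}\,\frac{dK}{n'}\lesssim\frac{\beta d\sqrt L}{m}.$$

**Upper bound, middle term.** By Theorem 2, it suffices to bound the BSO of the oracle.

*Step 1: independent designs.* The oracle's BSO is nonnegative and nonincreasing in the sample size. A Poisson variable with mean $n/2$ is at most $n$ with probability at least $1/2$. So, at the cost of a factor $2$, we may take the sample size to be Poisson with mean $n/2$. The actions then receive independent samples of size $\mathrm{Poisson}(m/2)$, and the $\tilde v_a$ are i.i.d. for fixed $x$.

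For an integer $k\ge1$ and $y=\min(m/2,k)$,

$$\mathbb P(\mathrm{Poisson}(m/2)\ge k)\ge e^{-y}y^k/k!\ge e^{-k}(y/k)^k.$$

Additional samples can only decrease $\tilde v_a$. So Lemma 4 gives, for all integers $1\le k\le\sqrt{\beta L}$,

$$\mathbb P(\tilde v_a\le8\beta/k)\ge e^{-kH},\qquad H=H(x)=1+\log(2N(x))+\log_+\frac{2\sqrt{\beta L}}m.\tag{12}$$

Since $\mathbb EH(X)\lesssim h$, it is enough to show that the oracle's expected suboptimality given $x$ and $\psi$ is $\lesssim\sqrt{\beta H}$. Call this quantity $\varrho$.

*Step 2: reduction to equal means.* Relabel the actions so that $U_1\ge\dots\ge U_K$. For $t\ge1$,

$$\mathbb P\Big(\max_j\big(\xi_j-\sqrt{2\log j}\big)>t\Big)\le e^{-t^2/2}\sum_{j\ge1}\frac{e^{-t\sqrt{2\log j}}}{j}\le e^{-t^2/2}(1+t^{-2}),$$

where the last step compares the sum with an integral. So this maximum has expectation at most $2$.

Let $J$ maximize $U_j+\sqrt{2\log j}$ over $j\in[K]$, and let $l=\log J\le L$. The index $J$ does not depend on the design. We have $\mathbb E[\max_aY_a\mid\psi]\le U_J+\sqrt{2l}+2$. Since $U_j\ge U_J$ for $j\le J$, item 2 of Lemma 1 gives

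$$\varrho\le2+\sqrt{2l}-\mathbb E\max_{j\le J}\sqrt{1-\tilde v_j}\,\xi_j.\tag{13}$$

For every design, the conditional expectation of the last maximum is nonnegative.

*Step 3: keeping the well-covered actions.* If $l\le256\beta H$, then (13) already gives $\varrho\lesssim\sqrt{\beta H}$. Otherwise, let $k=\lfloor\sqrt{\beta l/H}\rfloor\ge16$ and $\varepsilon=8\beta/k$. Then

$$k\le\sqrt{\beta L},\qquad\varepsilon\le16\sqrt{\beta H/l}<1,\qquad kH\le\sqrt{\beta Hl}\le l/16.$$

Let $N'$ be the number of $j\le J$ with $\tilde v_j\le\varepsilon$. By (12), $N'$ is binomial with mean at least $e^{l-kH}\ge e^{l/2}$. By Chebyshev's inequality, $\log N'\ge l-kH-1$ with probability at least $1-4e^{-l/2}$.

On this event, (F1) and (F4) show that the conditional expectation of the maximum in (13) is at least

$$(1-\varepsilon)\Big(\sqrt{2(l-kH-1)}-c_0\Big)\ge\sqrt{2l}-\varepsilon\sqrt{2l}-\frac{\sqrt2\,(kH+1)}{\sqrt l}-c_0.$$

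Therefore

$$\varrho\le2+c_0+4\sqrt{2l}\,e^{-l/2}+\varepsilon\sqrt{2l}+\frac{\sqrt2\,(kH+1)}{\sqrt l}\lesssim\sqrt{\beta H}.$$

This proves (i).

**Lower bound.** Fix a unit vector $x$. By Corollary 1, it suffices to show that

$$\mathbb E\min_a\{\Delta_a+\sqrt L\,\tilde v_a\}\gtrsim\mathcal R,$$

where the expectation now includes the design.

*Step 1: few actions are nearly optimal.* Let $\delta>0$. Adding $\delta$ to $\xi_a$ decreases $T_a$ by $\delta$. A Gaussian change of measure thus gives

$$\mathbb P(\Delta_a<\delta)=\mathbb E\big[\mathbb 1\{T_a<0\}\,e^{\delta\xi_a-\delta^2/2}\big].$$

The events $\{T_a<0\}$ are disjoint. By (F3) and (F4),

$$\sum_a\mathbb P(\Delta_a<\delta)\le\mathbb E\,e^{\delta\max_a\xi_a-\delta^2/2}\le e^{\delta\sqrt{2L}}.\tag{14}$$

*Step 2: few actions are well covered.* Let $\zeta_a=\sum_{i:A_i=a}(x^\top X_i)^2$. For $M\succ0$ we have $x^\top M^{-1}x\ge1/(x^\top Mx)$, so $\tilde v_a\ge1/(1+\zeta_a/\beta)$. For $t\ge0$,

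$$\mathbb Ee^{t\zeta_a}\le\exp\Big(m\big(\mathbb Ee^{t(x^\top X)^2}-1\big)\Big).$$

Set $k=\max\{\beta,\ 4m/d,\ \sqrt{\beta L/h}\}$. We claim that

$$\mathbb P(\zeta_a>k)\le e^{-kh/64}.\tag{15}$$

Suppose first that $h\le8d$, and take $t=d/4$. A squared standard normal has the law of $\chi_d^2\,(x^\top X)^2$ with independent factors. Jensen's inequality therefore gives $\mathbb Ee^{d(x^\top X)^2/4}\le\mathbb Ee^{\xi_1^2/4}=\sqrt2$. Hence

$$\mathbb P(\zeta_a>k)\le e^{m/2-dk/4}\le e^{-dk/8}\le e^{-kh/64}.$$

Suppose instead that $h>8d$. Then $\log(k/m)\ge h-d-\frac12\log h\ge1+h/2$. Take $t=\log(k/m)$ and use $(x^\top X)^2\le1$. This gives $\mathbb P(\zeta_a>k)\le e^{k-k\log(k/m)}\le e^{-kh/2}$, which completes the proof of (15).

*Step 3: conclusion.* Let $\delta=\beta\sqrt L/(200k)$. Since $k\ge\beta$, we have $\delta\le\sqrt L/(1+k/\beta)$. Since $k^2\ge\beta L/h$, we have $\delta\sqrt{2L}\le kh/128$.

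If $\min_a\{\Delta_a+\sqrt L\,\tilde v_a\}<\delta$, then some action has both $\Delta_a<\delta$ and $\zeta_a>k$. The gaps are independent of the design. By (14) and (15), this event has probability at most $e^{-kh/128}\le e^{-1/128}$. Hence

$$\mathbb E\min_a\{\Delta_a+\sqrt L\,\tilde v_a\}\ge(1-e^{-1/128})\,\delta\gtrsim\frac{\beta\sqrt L}{k}=\min\Big\{\sqrt L,\ \frac{\beta d\sqrt L}{4m},\ \sqrt{\beta h}\Big\}\ge\frac{\mathcal R}4.$$

The greedy policy minimizes the BSO, so (ii) follows for every learner. ∎
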